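\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\begin{center}
{\Large Generic Existence of Competitive Equilibria without Continuity for Monotone, Strictly Quasi-concave, Kink-free Utility}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}
We study exchange economies with finitely many agents and goods whose utility functions are monotone and quasi-concave but may be discontinuous. A utility function is kink-free if the closed upper contour sets of interior bundles stay in the open orthant and have a unique, strictly positive supporting price at each boundary point. If all utility functions are kink-free and strictly quasi-concave, then, with no continuity assumption, there is a residual set of endowments at which competitive equilibria exist and their prices are dense among the prices supporting the fuzzy core. One kink-free agent suffices if the other strictly quasi-concave utilities are upper semi-continuous at their kinks. For Borel utilities whose upper semi-continuous hull has line segments in only countably many indifference sets, we find the exact condition for generic existence in all economies with a kink-free agent: at each price, individual demand must be nonempty outside a meager set of incomes. The proofs use topological dimension theory in place of Sard's theorem.

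{\it Keywords:}
Competitive equilibrium, fuzzy core, discontinuous utility, generic existence, topological dimension

\section{Introduction}

Continuity of utility is one of the hypotheses under which \citet{AD} proved the existence of competitive equilibria. It is also used to identify competitive allocations with the fuzzy core of \citet{Aubin}, the set of allocations that no coalition can block even when agents may participate fractionally. Without continuity, competitive allocations still belong to the fuzzy core, but the converse can fail, and both sets can be empty.

Non-emptiness of the fuzzy core was proved under continuity assumptions by \citet{Flor}, \citet{Pred} and \citet{AP}, and for upper semi-continuous utility by \citet{Liu}. \citet{SLC} replaced upper semi-continuity by local fuzzy-coalition stability, and they pointed out how far their sufficient conditions are from being necessary. For competitive equilibria, results in the spirit of \citet{Reny} were obtained by \citet{HY}, \citet{Cornet} and \citet{PY} under continuous inclusion properties. These stability and inclusion conditions require that improving deviations, or excess demands, can be selected in a locally constant or upper semi-continuous way. They yield existence at the given endowment.

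Here we fix the utility functions and ask how much continuity is needed at a typical endowment. The two questions differ sharply. In Example \ref{ex-dense}, the fuzzy core is empty on a dense subset of an open set of endowments, yet competitive equilibria exist on a residual set. Our setting has finitely many goods, monotone quasi-concave utilities, and at least one kink-free agent (Definition \ref{def-kink}), who may be discontinuous too. In this setting we prove three results.

First, suppose that each utility function is strictly quasi-concave and is upper semi-continuous at the kinks of its contour sets, if there are any. Then, for a residual set of endowments, competitive equilibria exist, and every price supporting a fuzzy core allocation is a limit of competitive prices (Theorem \ref{thm-main} and Corollary \ref{cor-main}). In particular, continuity can be omitted altogether when no agent has kinks. Upper semi-continuous utilities that are convex in the sense of Arrow and Debreu are covered as well.

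Second, consider Borel utilities whose upper semi-continuous hull has segments in only countably many indifference sets. For them, the same conclusion holds as soon as each agent's demand is nonempty, at each price, for generic incomes. If an agent violates this condition, then there is a continuous trading partner with whom even the fuzzy core is empty on a nonmeager set of endowments (Theorem \ref{thm-iff}). In this class, the market generically needs exactly as much continuity as the consumer's own problem does.

Third, we define relaxed equilibria, a variant of the quasi-equilibria of \citet{D62}, and show that their projection onto endowments maps nonempty open sets to sets with interior points (Theorem \ref{thm-proj}). Hence a property of generic relaxed equilibria holds at some relaxed equilibrium of a generic economy. This is the main tool, and it needs no assumption beyond the setting above.

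The study of generic endowments goes back to \citet{D70}. The projection and its linear fibers were studied by \citet{Bal}. The plan of showing that a relaxed equilibrium is generically a true one follows \citet{DS}. These works rely on Sard's theorem. Nonsmooth versions assume Lipschitz-type regularity of demand \citep{Rader,BR} or definable preferences \citep{BZ}, and quasi-concavity provides neither. With a continuum of agents, \citet{MC} and \citet{Yam} avoid exceptional income levels by dispersing endowments. In a finite economy, prices may adjust so as to hold an agent at such a level. The closest result we know is that of \citet{MT} for indivisible items and money. They obtain existence at a dense set of endowments for continuous utilities, and at generic endowments for definable ones. We reach a residual set without definability by adapting the idea of N\"obeling's theorem that a compact set of dimension $d$ has a coordinate projection of dimension $d$ (see \citealp{Stern}).

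Section \ref{sec-2} sets up the model and relaxed equilibria, and gives an example with an empty core. Section \ref{sec-3} proves the projection theorem, the existence theorem and the characterization. Section \ref{sec-4} concludes.

\section{Fuzzy core, competitive equilibria and relaxed equilibria}\label{sec-2}

\subsection{Exchange economies with discontinuous utility}

There are $\ell\ge2$ goods and a set $N=\{1,\dots,n\}$ of agents, $n\ge 2$. Agent $i$ has consumption set $\R^\ell_+$ and a fixed utility function $u_i:\R^\ell_+\to\R$. The endowment profile $w=(w_i)_{i\in N}$ ranges over $\Omega=(\R^\ell_{++})^n$, and $\mathcal E(w)$ is the resulting economy. An allocation $x\in(\R^\ell_+)^n$ is feasible if $\sum_i x_i=\sum_i w_i$. We write $\one=(1,\dots,1)$, $P=\{p\in\R^\ell_+:p\cdot\one=1\}$ and $P^\circ=P\cap\R^\ell_{++}$. A set is meager if it is a countable union of nowhere dense sets, and residual if its complement is meager.

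\begin{definition}
A feasible allocation $x$ is in the fuzzy core $C_f(w)$ if there are no $\pi\in\R^n_+\setminus\{0\}$ and $y\in(\R^\ell_+)^n$ such that $\sum_i\pi_i(y_i-w_i)=0$ and $u_i(y_i)>u_i(x_i)$ whenever $\pi_i>0$. A price $p\in P$ supports $x$ if, for all $i$, $u_i(y)>u_i(x_i)$ implies $p\cdot y\ge p\cdot w_i$.
\end{definition}

A \emph{budget} is a pair $(p,m)\in P^\circ\times(0,\infty)$. The demand $D_i(p,m)$ is the possibly empty set of maximizers of $u_i$ on $\{y\in\R^\ell_+:p\cdot y\le m\}$. A \emph{competitive equilibrium} consists of $p\in P^\circ$ and a feasible $x$ with $x_i\in D_i(p,p\cdot w_i)$ for all $i$. Let $P_c(w)$ be the set of competitive prices, and let $P_f(w)$ be the set of prices that support some element of $C_f(w)$.

We always assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item Each $u_i$ is quasi-concave and monotone: $u_i(x)\ge u_i(y)$ if $x\ge y$, and $u_i(x)>u_i(y)$ if $x\gg y$.
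\end{enumerate}
We drop the index $i$ when a single agent is considered. Define
\begin{gather*}
\bar u(x)=\inf_{\varepsilon>0}u(x+\varepsilon\one),\qquad X^+=\{x\in\R^\ell_+:\bar u(x)>\bar u(0)\},\\
\Gamma(x)=\{p\in P: p\cdot y\ge p\cdot x\text{ whenever }u(y)>\bar u(x)\}.
\end{gather*}

\begin{lemma}\label{lem-hull}
(a) The function $\bar u$ is nondecreasing, quasi-concave and upper semi-continuous. Moreover $u\le\bar u$, with equality where $u$ is upper semi-continuous, and $u(y)>\bar u(x)$ whenever $y\gg x$.

(b) $\Gamma$ has a closed graph. If $p\in\Gamma(x)$ and $p\cdot x>0$, then $x\in X^+$.
\end{lemma}
\begin{proof}
(a) If $x^k\to x$, then $\bar u(x^k)\le u(x+\varepsilon\one)$ for large $k$, which gives upper semi-continuity. If $y\gg x$, then $y\gg x+\varepsilon\one$ for some $\varepsilon>0$. The other claims are immediate.

(b) Let $(x^k,p^k)\to(x,p)$ with $p^k\in\Gamma(x^k)$. If $u(y)>\bar u(x)$, then $u(y)>\bar u(x^k)$ for large $k$, so $p\cdot y\ge p\cdot x$. If $p\in\Gamma(x)$ and $0<\varepsilon<p\cdot x$, then $\bar u(x)\ge u(\varepsilon\one)>\bar u(0)$.
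\end{proof}

\begin{definition}\label{def-kink}
A bundle $x\in X^+$ is a \emph{kink} of $u$ if $\Gamma(x)$ has more than one element. The function $u$ is \emph{kink-free} if $X^+=\R^\ell_{++}$ and, for each $x\gg0$, the set $\Gamma(x)$ consists of a single vector $\nu(x)$, which is strictly positive.
\end{definition}

\begin{enumerate}[label=(A\arabic*),start=2]
\item The utility function $u_n$ is kink-free.
\end{enumerate}
Cobb--Douglas utilities are kink-free. The condition restricts only the closures of the contour sets, so $u$ may jump across a dense family of surfaces and vary along them. The next example shows that such jumps can destroy existence, even under strict quasi-concavity. Here and later, $\varphi(t)=\log t$ for $0<t\le1$ and $\varphi(t)=t-1$ for $t\ge1$. This function is concave and $C^1$, with $\varphi'\ge1$ and $\varphi(t)\le t-1$.

\begin{example}\label{ex-empty}
Let $\ell=n=2$, $\xi(s)=(2+s,2-s)$ and $\Sigma=\xi([-1,1])$. For $x=(a,b)\gg0$, put
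\begin{gather*}
\delta(x)=|x-\xi(-1)|+|x-\xi(1)|-|\xi(1)-\xi(-1)|,\\
f(x)=\varphi(a)+\varphi(b)-\tfrac14\sqrt{1+\delta(x)^2}-\tfrac74 .
\end{gather*}
The function $f$ is concave and $C^1$, has positive partial derivatives, and vanishes on $\Sigma$. If $f$ is constant on a segment, then so is $\delta$. Such a segment lies in $\Sigma$, because the other level sets of $\delta$ are ellipses. Let $U=e^f$, with $U=0$ on the axes. Let $\psi(s)=3+s$ for $s<0$ and $\psi(s)=2-s$ for $s\ge0$. Off $\Sigma$, let $u_1=u_2$ equal $U$ where $U\le1$ and $U+2$ where $U>1$. On $\Sigma$, let
\[
u_1(\xi(s))=\psi(s),\qquad u_2(\xi(s))=\psi(-s).
\]
Both functions satisfy (A1), are kink-free, and are strictly quasi-concave on $\R^2_{++}$.

Take $w_1=w_2=(2,2)$. An allocation not blocked by a single agent has $f(x_i)\ge0$ for $i=1,2$. Since $f(a,b)\le a+b-4$, with equality only on $\Sigma$, it has the form $(\xi(s),\xi(-s))$. Both agents then receive $\psi(s)$. As $\psi$ has no maximum, the grand coalition blocks the allocation. So the core, and hence the fuzzy core, is empty.
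\end{example}

\subsection{Relaxed demand and relaxed equilibria}

Let $I$ be the open interval $(\bar u(0),\sup u)$. For $t\in I$, the set $C(t)=\{x:\bar u(x)\ge t\}$ is nonempty, closed and convex, and it lies in $X^+$. By Lemma \ref{lem-hull},
\begin{equation}\label{eq-push}
x\in C(t),\ \varepsilon>0\ \Longrightarrow\ x+\varepsilon\one\in C(t')\text{ for all $t'$ near $t$}.
\end{equation}
If $x$ minimizes $p\in P$ on $C(t)$, then clearly $p\in\Gamma(x)$. For $p\in P^\circ$, let $e(p,t)$ be the minimum of $p\cdot x$ on $C(t)$, and let $F(p,t)$ be the set of minimizers. For a budget $(p,m)$, put
\[
T(p,m)=\{t\in I:e(p,t)=m\},\qquad v(p,m)=\min T(p,m).
\]
The \emph{relaxed demand} is $Q(p,m)=F(p,v(p,m))$.

\begin{lemma}\label{lem-Q}
(a) The function $e$ is positive, continuous, and nondecreasing in $t$. Each $T(p,m)$ is a nonempty compact interval. As $(p,m)$ ranges over a compact set of budgets, these intervals stay in a compact subset of $I$.

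(b) If $t\le t'$ belong to $T(p,m)$, then $F(p,t')\subset F(p,t)\subset Q(p,m)$.

(c) We have $v(p,m)=\sup\{u(y):p\cdot y<m\}$ and
\[
D(p,m)\subset Q(p,m)=\{x\in\R^\ell_+:p\cdot x=m,\ p\in\Gamma(x)\}.
\]

(d) $F$ and $Q$ are upper semi-continuous with nonempty compact convex values.
\end{lemma}
\begin{proof}
Let $(p^k,t^k)\to(p,t)$. By \eqref{eq-push}, $\limsup e(p^k,t^k)\le e(p,t)$. So points $x^k\in F(p^k,t^k)$ are bounded, and their cluster points lie in $C(t)$. This gives the continuity of $e$ and (d) for $F$. For $\varepsilon,R>0$, we have $e(p,t)\le\varepsilon$ if $t\le\bar u(\varepsilon\one)$, and $e(p,t)\ge R\min_hp_h$ if $t>\bar u(R\one)$. Part (a) follows. Part (b) holds because $C(t')\subset C(t)$.

Write $v=v(p,m)$. If $p\cdot y<m$, then $y\notin C(v)$, so $u(y)<v$. If $t\in I$, $t<v$ and $y\in F(p,t)$, then for small $\varepsilon>0$ the bundle $y+\varepsilon\one$ costs less than $m$ and has utility above $t$. This proves the formula for $v$. Hence, when $p\cdot x=m$, the conditions $p\in\Gamma(x)$ and $\bar u(x)\ge v$ are equivalent. A demanded bundle costs $m$ and satisfies them. Finally, (d) for $Q$ follows from (c) and Lemma \ref{lem-hull}(b).
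\end{proof}

The set of \emph{relaxed equilibria} is
\[
M=\Big\{(p,w)\in P^\circ\times\Omega:\ \sum_{i\in N}w_i\in\sum_{i\in N}Q_i(p,p\cdot w_i)\Big\}.
\]
It is closed in $P^\circ\times\Omega$, hence locally compact. Let $\pr:M\to\Omega$ be the projection, and let $P_r(w)=\{p:(p,w)\in M\}$.

\begin{proposition}\label{pro-relaxed}
Assume (A1) and (A2), and let $w\in\Omega$. Competitive allocations belong to $C_f(w)$. Each $x\in C_f(w)$ has a supporting price, and each such price $p$ satisfies $p\gg0$ and $x_i\in Q_i(p,p\cdot w_i)$ for all $i$. Moreover,
\[
P_c(w)\subset P_f(w)\subset P_r(w)\ne\emptyset .
\]
\end{proposition}
\begin{proof}
At a competitive equilibrium, each bundle that $i$ prefers costs more than $p\cdot w_i$, so blocking is impossible.

If $x\in C_f(w)$, then $0$ is not in the convex hull of the union of the convex sets $\{y-w_i:u_i(y)>u_i(x_i)\}$. Separation and monotonicity give a supporting price. For any supporting price $p$, monotonicity gives $p\cdot x_i\ge p\cdot w_i$, and feasibility gives equality. Thus $p\in\Gamma_i(x_i)$. By Lemma \ref{lem-hull}(b) and (A2), $p=\nu(x_n)\gg0$, and Lemma \ref{lem-Q}(c) applies.

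For non-emptiness we use the standard excess demand lemma \citep[p.~150]{Hil}. It says that $0\in Z(p)$ for some $p$ if $Z:P^\circ\rightrightarrows\R^\ell$ is upper semi-continuous and bounded below, has nonempty compact convex values, satisfies $p\cdot Z(p)=0$, and has $\inf\{|z|:z\in Z(p^k)\}\to\infty$ whenever $p^k\to p\in P\setminus P^\circ$. Take $Z(p)=\sum_i(Q_i(p,p\cdot w_i)-w_i)$. If the last condition failed, relaxed demands of agent $n$ would cluster at some $x$ with $p\in\Gamma_n(x)$ and $p\cdot x=p\cdot w_n>0$. Then $p=\nu(x)\gg0$, a contradiction.
\end{proof}

\section{Generic existence for economies with discontinuous utility functions}\label{sec-3}

\subsection{The projection onto endowments}

In this subsection only (A1) and (A2) are assumed, and $d=n-1$. We first show that total resources and $n-1$ utility levels determine the price.

Fix $i\in N$. For $t\in\prod_{j\ne i}I_j$, let $K(t)=\sum_{j\ne i}C_j(t_j)$, a closed convex set. The set
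\[
\Lambda_i=\{(t,\omega):\omega\in K(t)+\R^\ell_{++}\}
\]
is open by \eqref{eq-push}. A \emph{solution} at $(t,\omega)$ is a pair $(p,x)$ such that $p\in P^\circ$, $\sum_jx_j=\omega$, $x_j\in F_j(p,t_j)$ for $j\ne i$, and $x_i\in Q_i(p,m)$ for some $m>0$.

\begin{lemma}\label{lem-price}
A solution at $(t,\omega)$ exists if and only if $(t,\omega)\in\Lambda_i$. All solutions at $(t,\omega)$ have the same price $\rho_i(t,\omega)$, and $\rho_i$ is continuous on $\Lambda_i$.
\end{lemma}
\begin{proof}
Let $(p,x)$ be a solution. If $i=n$, then $x_n\gg0$, so $(t,\omega)\in\Lambda_n$. If $i\neq n$, it suffices to show that $x_n+x_i$ is interior to $C_n(t_n)$. Otherwise some $p'\in P$ is minimized on $C_n(t_n)$ at $x_n+x_i$. Then $p'\cdot x_i=0$ and $x_n$ is also a minimizer. So $p'=\nu(x_n)\gg0$ and $x_i=0$, which is impossible.

Now let $(t,\omega)\in\Lambda_i$. Suppose that $p\in P$ and $x\in(\R^\ell_+)^n$ satisfy
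\begin{equation}\label{eq-weak}
\textstyle\sum_jx_j=\omega,\qquad x_j\text{ minimizes $p$ on }C_j(t_j)\ (j\ne i),\qquad p\in\Gamma_i(x_i).
\end{equation}
Then $p\cdot x_i=p\cdot\omega-\min_{y\in K(t)}p\cdot y>0$. Whether or not $i=n$, we obtain $x_n\in X_n^+$ and $p\in\Gamma_n(x_n)$. Hence $p=\nu(x_n)\gg0$, and $(p,x)$ is a solution. Conversely, every solution satisfies \eqref{eq-weak}.

\emph{Existence.} Let $x_i$ maximize $\bar u_i$ on the nonempty compact set $\R^\ell_+\cap(\omega-K(t))$. The convex sets $\{y:u_i(y)>\bar u_i(x_i)\}$ and $\omega-K(t)$ are disjoint. The first contains $x_i+\R^\ell_{++}$ and the second contains $x_i$. So they are separated by some $p\in P$ through $x_i$. Decomposing $\omega-x_i\in K(t)$ gives \eqref{eq-weak}.

\emph{Uniqueness.} Let $(p,x)$ and $(p',x')$ be solutions with $\bar u_i(x_i')\le\bar u_i(x_i)$. Then $p'\cdot x_j\ge p'\cdot x_j'$ for all $j$. For $j=i$, this holds because $u_i(x_i+\varepsilon\one)>\bar u_i(x_i')$ for all $\varepsilon>0$. Both allocations sum to $\omega$, so all these inequalities are equalities. Thus $(p',x)$ satisfies \eqref{eq-weak}, and $p'=\nu(x_n)=p$.

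\emph{Continuity.} If $(t^k,\omega^k)\to(t,\omega)$ in $\Lambda_i$, then the corresponding solutions are bounded. By \eqref{eq-push} and Lemma \ref{lem-hull}, every cluster point satisfies \eqref{eq-weak}, so its price is $\rho_i(t,\omega)$.
\end{proof}

Let $\dim$ denote the topological dimension of a separable metric space. We use the following classical facts. See \citet{HW} for (D1)--(D3) and \citet[Section 6.9]{Spa} for (D4), the Vietoris--Begle theorem.
\begin{enumerate}[label=(D\arabic*)]
\item Dimension is monotone under inclusion. A space that is a countable union of closed sets of dimension at most $k$ has dimension at most $k$.
\item A space with a base of closed-and-open sets has dimension at most $0$. A union of $d$ sets of dimension at most $0$ has dimension at most $d-1$.
\item If $Y$ is compact and $\dim Y<d$, then the \v Cech cohomology group $\check H^d(Y;\mathbb Z)$ vanishes.
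\item A continuous surjection between compact metric spaces whose fibers are contractible induces isomorphisms in \v Cech cohomology.
\end{enumerate}

For $\omega\gg0$, define the set of prices and incomes compatible with $\omega$:
\[
S(\omega)=\Big\{(p,m)\in P^\circ\times\R^{d}_{++}:\ m_n:=p\cdot\omega-\sum_{j\le d}m_j>0,\ \ \omega\in\sum_{i\in N}Q_i(p,m_i)\Big\}.
\]
This set is locally compact. Utility levels need not serve as coordinates on it, since a whole interval of levels can have the same cost. Its dimension can nevertheless be bounded from below.

\begin{lemma}\label{lem-dim}
Every nonempty relatively open set $O\subset S(\omega)$ has $\dim O\ge d$.
\end{lemma}
\begin{proof}
On the open set $\{t\in\R^d:(t,\omega)\in\Lambda_n\}$, define
\begin{equation}\label{eq-g}
g_\omega(t)=\big(p,(e_j(p,t_j))_{j\le d}\big),\qquad p=\rho_n(t,\omega).
\end{equation}
This is a continuous map into $S(\omega)$. By Lemma \ref{lem-price}, its fiber over $(p,m)\in S(\omega)$ is
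\begin{equation}\label{eq-fiber}
\Big\{t\in\prod_{j\le d}T_j(p,m_j):\ \omega\in\sum_{j\le d}F_j(p,t_j)+Q_n(p,m_n)\Big\}.
\end{equation}
The fiber contains $(v_j(p,m_j))_{j\le d}$ and is star-shaped about this point by Lemma \ref{lem-Q}(b). By \eqref{eq-fiber} and Lemma \ref{lem-Q}(a) and (d), the preimage of a compact set is a closed subset of a compact subset of $\prod_jI_j$. So $g_\omega$ is a proper surjection with contractible fibers.

Let $U=g_\omega^{-1}(O)$, a nonempty open subset of $\R^d$. The map $U\to O$ extends to a continuous surjection $U^*\to O^*$ of one-point compactifications, again with contractible fibers. By (D4),
\[
\check H^d(O^*;\mathbb Z)\cong\check H^d(U^*;\mathbb Z)\cong H^d_c(U;\mathbb Z),
\]
and the last group is nonzero by Poincar\'e duality. If $\dim O<d$, then $\dim O^*<d$ by (D1), since $O$ is a countable union of compact sets. This contradicts (D3).
\end{proof}

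The next lemma shows that a $d$-dimensional set of prices and incomes cannot avoid a dense grid of endowments. Its proof adapts the classical computation of the dimension of the set of points with few rational coordinates \citep{HW}. We write $p\cdot V=\{p\cdot b:b\in V\}$.

\begin{lemma}\label{lem-grid}
For $j\le d$, let $V_j\subset\R^\ell$ be open, and let $G_j$ be a countable dense subset of $V_j$. Let
\[
Y=\{(p,m)\in P^\circ\times\R^d:m_j\in p\cdot V_j\text{ for all }j\le d\}.
\]
Every subset of $Y$ of dimension at least $d$ contains a point $(p,m)$ with $m_j\in p\cdot G_j$ for all $j\le d$.
\end{lemma}
\begin{proof}
Let $Y_k$ be the set of points of $Y$ at which $m_j\in p\cdot G_j$ holds for exactly $k$ indices $j$. By (D2), it suffices to prove $\dim Y_k\le0$ for $0\le k\le d-1$. The set $Y_k$ is the union of the countably many relatively closed sets
\[
Z=\{(p,m)\in Y_k:m_j=p\cdot a_j\text{ for }j\in A\},\qquad |A|=k,\quad a_j\in G_j .
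\]
By (D1), it suffices to prove $\dim Z\le0$.

The functions $(p,m)\mapsto m_j-p\cdot b$, with $j\notin A$ and $b\in G_j$, do not vanish on $Z$. Enumerate them and fix $(p^0,m^0)\in Z$. Let $Z_h$ be the set of points of $Z$ at which the first $h$ functions have the same signs as at $(p^0,m^0)$. Each $Z_h$ is closed and open in $Z$. These sets form a neighborhood base at $(p^0,m^0)$ provided that every sequence $(p^h,m^h)\in Z_h$ converges to that point, which we now check.

For $j\notin A$, there are $b,b'\in G_j$ with $p^0\cdot b<m_j^0<p^0\cdot b'$. Hence the sequence is bounded. Let $(p,m)\in P\times\R^d$ be a cluster point, and let $j\notin A$; such a $j$ exists because $k<d$. The affine function $b\mapsto m_j-p\cdot b$ is nonnegative at points of $G_j$ with $p^0\cdot b<m^0_j$ and nonpositive at those with $p^0\cdot b>m_j^0$. By density, it vanishes on $\{b\in V_j:p^0\cdot b=m^0_j\}$, a nonempty open piece of a hyperplane. So $(p,m_j)$ is a multiple of $(p^0,m_j^0)$, and the normalization of prices gives $(p,m_j)=(p^0,m^0_j)$. For $j\in A$, we then have $m_j=p^0\cdot a_j=m^0_j$.
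\end{proof}

\begin{theorem}\label{thm-proj}
Under (A1) and (A2), the image $\pr(O)$ of every nonempty open set $O\subset M$ has nonempty interior in $\Omega$.
\end{theorem}
\begin{proof}
Use $(w_1,\dots,w_d,\omega)$, with $\omega=\sum_iw_i$, as coordinates on $\Omega$. Take $(p^0,w^0)\in O$. Choose open neighborhoods $P'$ of $p^0$ and $V=V_1\times\dots\times V_d\times V_0$ of $w^0$, with compact closures in $P^\circ$ and $\Omega$, such that $M\cap(\overline{P'}\times\overline V)\subset O$. Let $L$ be the projection of this compact set. Suppose that $L$ has empty interior, so that it is nowhere dense.

The set $Y$ of Lemma \ref{lem-grid} is open. Hence
\[
O(\omega)=\{(p,m)\in S(\omega)\cap Y:p\in P'\}
\]
is open in $S(\omega)$. The point $(p^0,(p^0\cdot w^0_j)_{j\le d})$ belongs to $O(\omega^0)$ and equals $g_{\omega^0}(t^0)$ for some $t^0$. By \eqref{eq-g} and Lemma \ref{lem-price}, $g_\omega(t^0)$ is defined and continuous for $\omega$ near $\omega^0$. So $O(\omega)\ne\emptyset$ for all $\omega$ in a nonempty open set $V_0'\subset V_0$.

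Let $(B_{jk})_{k\ge1}$ be a base of nonempty open balls for $V_j$. Consider points $(\omega,(b_{jk}))$ of the completely metrizable space $V_0'\times\prod_{j,k}B_{jk}$. For each $(k_1,\dots,k_d)$, the condition
\begin{equation}\label{eq-avoid}
(b_{1k_1},\dots,b_{dk_d},\omega)\notin L
\end{equation}
defines an open dense set. By Baire's theorem, some point satisfies all these conditions. For this point, $G_j=\{b_{jk}:k\ge1\}$ is dense in $V_j$.

By Lemmas \ref{lem-dim} and \ref{lem-grid}, there are $(p,m)\in O(\omega)$ and $w_j\in G_j$ with $m_j=p\cdot w_j$ for all $j\le d$. Put $w_n=\omega-\sum_{j\le d}w_j$. Then $w\in V$ and $p\cdot w_n=m_n$, so $(p,w)\in M$. Thus $w\in L$, contradicting \eqref{eq-avoid}.
\end{proof}

\begin{remark}
Assumption (A2) cannot simply be dropped from Theorem \ref{thm-proj}. If every agent has utility $\min_hx_h$, then $\pr(M)$ contains only profiles whose sum is a multiple of $\one$.
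\end{remark}

The following consequence is a case of the Kuratowski--Ulam theorem for category-preserving maps \citep{MeTs}. We include the short proof.

\begin{corollary}\label{cor-transfer}
Assume (A1) and (A2), and let $R$ be residual in $M$. For a residual set of $w\in\Omega$, the set $\{p:(p,w)\in R\}$ is dense in $P_r(w)$, and in particular nonempty.
\end{corollary}
\begin{proof}
Let $R\supset\bigcap_kR_k$ with each $R_k$ open and dense, and let $O$ range over a countable base of $M$. Let $U_{O,k}$ be the interior of $\pr(O\cap R_k)$. If an open set $V$ meets $\pr(O)$, then Theorem \ref{thm-proj}, applied to $O\cap R_k\cap\pr^{-1}(V)$, shows that $V$ meets $U_{O,k}$. Hence $\pr(O)\setminus U_{O,k}$ lies in the nowhere dense set $\partial U_{O,k}$.

Take $w$ outside all these boundaries. If the fiber $\pr^{-1}(w)$ meets $O$, then it meets $O\cap R_k$. So each $R_k$ is open and dense in the fiber. The fiber is nonempty and locally compact, and Baire's theorem applies.
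\end{proof}

\subsection{Generic existence of competitive equilibria}

We now give conditions under which a generic relaxed equilibrium is competitive. Recall that a quasi-concave function $f$ is \emph{semistrictly quasi-concave} if $f(y)>f(x)$ implies $f(z)>f(x)$ for all $z$ strictly between $x$ and $y$. This is the convexity assumption of \citet{AD}.

\begin{definition}
Let $u$ satisfy (A1).
\begin{enumerate}[label=(\roman*)]
\item $u$ is \emph{price-consistent} if $u(y)\le u(x)$ whenever $x\in X^+$, $p\in\Gamma(x)$ and $p\cdot y<p\cdot x$.
\item $u$ is \emph{almost rotund} if there are only countably many numbers $c$ such that $\bar u$ equals $c$ on some nondegenerate segment.
\item $u$ has \emph{generic demand} if $\{m>0:D(p,m)=\emptyset\}$ is meager for each $p\in P^\circ$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pro-kink}
If $u$ satisfies (A1) and is upper semi-continuous at each of its kinks, then $u$ is price-consistent.
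\end{proposition}
\begin{proof}
Let $x\in X^+$ and $p\in\Gamma(x)$. If $x$ is a kink, then $u(x)=\bar u(x)$ and there is nothing to prove. Otherwise, separate $x$ from the convex set $\{y:u(y)>u(x)\}$ by some $p'\in P$. Then $p'\in\Gamma(x)$, so $p'=p$.
\end{proof}

Each agent will satisfy one of the following two assumptions.
\begin{enumerate}[label=(B\arabic*)]
\item $u$ is price-consistent, and at least one of the following holds: $u$ is strictly quasi-concave on $X^+$; $\bar u$ is semistrictly quasi-concave on $X^+$; $u$ is continuous.
\item $u$ is Borel measurable and almost rotund, and has generic demand.
\end{enumerate}
Fix a countable dense set $J\subset I$. Under (B2), let $J$ contain every $c\in I$ such that $\bar u$ equals $c$ on a nondegenerate segment. A budget $(p,m)$ is \emph{critical} if $m=e(p,r)$ for some $r\in J$. At each price, only countably many incomes are critical.

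\begin{lemma}\label{lem-noncrit}
Let $(p,m)$ be noncritical. Under (A1),
\[
D(p,m)=\{x\in Q(p,m):u(x)\ge v(p,m)\}.
\]
Under (B1), $D(p,m)=Q(p,m)$. Under (B2), $Q(p,m)$ is a singleton.
\end{lemma}
\begin{proof}
The interval $T(p,m)$ misses $J$, so it is a single point $v\notin J$. If an affordable $y$ had $\bar u(y)>v$, then $\bar u(y)$ would belong to $T(p,m)$. So $u\le\bar u\le v$ on the budget set, and Lemma \ref{lem-Q}(c) gives the formula for $D$. Price consistency gives $u\ge v$ on $Q(p,m)$. Under (B2), the convex set $Q(p,m)$ contains no nondegenerate segment, because $\bar u=v$ on it and $v\notin J$.
\end{proof}

\begin{lemma}\label{lem-segment}
Assume (B1) or (B2). Let $p\in P^\circ$, $r\in J$, $x\in Q(p,e(p,r))$, $y\in F(p,r)$ and $0<\lambda<1$. Then $z=(1-\lambda)x+\lambda y$ belongs to $F(p,s)$ for some $s\in J$.
\end{lemma}
\begin{proof}
Put $m=e(p,r)$ and $c=v(p,m)\le r$. The segment $[x,y]$ lies in $Q(p,m)=F(p,c)\subset X^+$. If $c\in J$, take $s=c$. So assume $c\notin J$, and hence $c<r\le\bar u(y)$. If $\bar u(z)>c$, then any $s\in J$ with $c<s\le\min\{r,\bar u(z)\}$ will do.

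It remains to exclude $\bar u(z)=c$. In that case $x\ne y$, and quasi-concavity forces $\bar u=c$ on $[x,z]$. This is impossible under (B2), since $c\notin J$. It contradicts semistrict quasi-concavity of $\bar u$, since $\bar u(y)>c$. Continuity of $u$ would give $\bar u(y)=\lim_{\theta\uparrow1}u(\theta y)\le c$, which is false. Finally, price consistency gives $c\le u\le\bar u=c$ on $[x,z]$, which contradicts strict quasi-concavity.
\end{proof}

The next lemma shows that prices cannot hold an agent at a critical budget throughout an open set of relaxed equilibria.

\begin{lemma}\label{lem-crit}
Assume (A1) and (A2), let $u_i$ satisfy (B1) or (B2), and let $r\in J_i$. The closed set $\{(p,w)\in M:p\cdot w_i=e_i(p,r)\}$ is nowhere dense in $M$.
\end{lemma}
\begin{proof}
Suppose that it contains a neighborhood of $(p^0,w^0)$ in $M$. Put $\omega^0=\sum_jw_j^0$ and $t_j=v_j(p^0,p^0\cdot w_j^0)$ for $j\ne i$. By Lemma \ref{lem-price}, $p(\omega)=\rho_i(t,\omega)$ is defined and continuous near $\omega^0$, and $p(\omega^0)=p^0$. Set
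\begin{gather*}
w_j(\omega)=w_j^0+\big(e_j(p(\omega),t_j)-p(\omega)\cdot w^0_j\big)\one\quad(j\ne i),\\
w_i(\omega)=\omega-\sum_{j\ne i}w_j(\omega).
\end{gather*}
For $\omega$ near $\omega^0$, the pair $(p(\omega),w(\omega))$ belongs to $M$ and is near $(p^0,w^0)$. Hence there is a closed ball $B$ around $\omega^0$ such that, for $\omega\in B$, every solution $(p,x)$ at $(t,\omega)$ satisfies
\begin{equation}\label{eq-crit}
x_i\in Q_i(p,e_i(p,r)).
\end{equation}

The boundaries of the closed convex sets $K_s=C_i(s)+K(t)$, $s\in J_i$, are nowhere dense. Choose $\omega^*$ in the interior of $B$ and outside all of them. The correspondence
\[
\Phi(\omega)=F_i(p(\omega),r)+\sum_{j\ne i}F_j(p(\omega),t_j)
\]
is bounded and upper semi-continuous on $B$, with nonempty compact convex values. For small $\lambda\in(0,1)$, the correspondence $\omega\mapsto(\omega^*-\lambda\Phi(\omega))/(1-\lambda)$ maps $B$ into itself. By Kakutani's theorem, there are $\omega\in B$ and $\sum_jy_j\in\Phi(\omega)$, decomposed as in the definition of $\Phi$, such that
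\[
\omega^*=(1-\lambda)\omega+\lambda\sum_jy_j .
\]
Let $(p,x)$ be a solution at $(t,\omega)$, and put $z_j=(1-\lambda)x_j+\lambda y_j$. Then $z_j\in F_j(p,t_j)$ for $j\ne i$. By \eqref{eq-crit} and Lemma \ref{lem-segment}, $z_i\in F_i(p,s)$ for some $s\in J_i$. Thus $\omega^*=\sum_jz_j$ minimizes $p$ on $K_s$. So $\omega^*\in\partial K_s$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Assume (A1) and (A2), and let each $u_i$ satisfy (B1) or (B2). For a residual set of $w\in\Omega$, the economy $\mathcal E(w)$ has a competitive equilibrium, and $P_c(w)$ is dense in $P_r(w)$. For these $w$, the fuzzy core is nonempty, and every price supporting one of its elements is a limit of competitive prices of $\mathcal E(w)$.
\end{theorem}
\begin{proof}
Let $R_i=\{(p,w)\in M:D_i(p,p\cdot w_i)=Q_i(p,p\cdot w_i)\}$. If $(p,w)\in\bigcap_iR_i$, then $p\in P_c(w)$. By Corollary \ref{cor-transfer} and Proposition \ref{pro-relaxed}, it suffices to show that each $R_i$ is residual in $M$.

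Let $M_i$ be the set of $(p,w)\in M$ such that $(p,p\cdot w_i)$ is noncritical for $i$. It is residual by Lemma \ref{lem-crit}. Under (B1), $M_i\subset R_i$ by Lemma \ref{lem-noncrit}, and we are done.

Assume (B2). On the Borel set of noncritical budgets, $Q_i$ is a continuous function, which we denote by $q$. The function $v_i$ is lower semi-continuous by Lemma \ref{lem-Q}(c). So
\[
E=\{(p,m)\text{ noncritical}:u_i(q(p,m))<v_i(p,m)\}
\]
is a Borel set. By Lemma \ref{lem-noncrit}, demand is empty on $E$ and equals $Q_i$ at all other noncritical budgets. In particular, each section $\{m:(p,m)\in E\}$ is meager.

Let $W$ be the locally compact space of all $\zeta=(p,(w_j)_{j\ne i},z)$ such that $p\in P^\circ$, $w_j\gg0$, and $z\in\sum_{j\ne i}(Q_j(p,p\cdot w_j)-w_j)$. Note that $p\cdot z=0$. Put
\begin{gather*}
H_0=\{(\zeta,m)\in W\times(0,\infty):(p,m)\text{ is noncritical for }i\},\\
H=\{(\zeta,m)\in H_0:z+q(p,m)\gg0\}.
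\end{gather*}
The set $H_0$ is dense in $W\times(0,\infty)$, and $H$ is open in $H_0$. The formula $w_i=z+q(p,m)$ defines a homeomorphism of $H$ onto $M_i$. Its inverse is given by $m=p\cdot w_i$ and $z=w_i-q(p,m)$.

By the Kuratowski--Ulam theorem \citep[Theorem 8.41]{Kec}, a Borel subset of a product of two Polish spaces is meager if all its sections over the first factor are meager. Hence $\{(\zeta,m):(p,m)\in E\}$ is meager in $W\times(0,\infty)$. Its trace is then meager in the dense subspace $H_0$, and so in $H$. Therefore $M_i\setminus R_i$ is meager in $M_i$, and hence in $M$.
\end{proof}

Proposition \ref{pro-kink} gives the following cases.

\begin{corollary}\label{cor-main}
Under (A1), the conclusions of Theorem \ref{thm-main} hold in each of the following situations.
\begin{enumerate}[label=(\alph*)]
\item Every $u_i$ is kink-free and strictly quasi-concave on $\R^\ell_{++}$. No continuity or measurability is assumed.
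\item One agent is kink-free, and every $u_i$ is strictly quasi-concave on $X_i^+$ and upper semi-continuous at its kinks.
\item One agent is kink-free, and every $u_i$ is upper semi-continuous and is semistrictly quasi-concave on $X_i^+$.
\end{enumerate}
\end{corollary}

As in \citet{BZ} and \citet{MT}, definability turns a topological statement into one about measure.

\begin{corollary}\label{cor-def}
In Theorem \ref{thm-main}, suppose also that the $u_i$ are definable in one o-minimal expansion of the real field, for instance that they are semi-algebraic. Then a competitive equilibrium exists outside a closed Lebesgue-null set of endowments.
\end{corollary}
\begin{proof}
The set of endowments without an equilibrium is definable and has empty interior. The closure of such a set is a finite union of cells of lower dimension \citep{vdD}, so it is null.
\end{proof}

In general, the exceptional endowments can be dense in an open set.

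\begin{example}\label{ex-dense}
Let $\ell=n=2$, let $(r_k)_{k\geq1}$ enumerate the positive rationals, and write $\sigma=a+b$. Define $u_2(a,b)=ab$ and
\[
u_1(a,b)=\sigma+\sum_{r_k<\sigma}2^{-k}+\sum_{r_k=\sigma}2^{-k}\frac a\sigma .
\]
Agent 1 ranks bundles by $\sigma$, and breaks ties in favor of good 1 when $\sigma$ is rational. The hull $\bar u_1$ is a strictly increasing function of $\sigma$, and $u_1$ is price-consistent. So Theorem \ref{thm-main} applies.

Write $w_i=(a_i,b_i)$, and let $V=\{w\in\Omega:0<b_2-a_2<2a_1\}$. The relaxed demands are those of the utilities $a+b$ and $ab$. For $w\in V$, the cheaper good is in excess demand whenever the two prices differ. So $P_r(w)=\{(\frac12,\frac12)\}$. At this price, agent 1 keeps the same $\sigma$ and sells good 1. If $a_1+b_1$ is rational, agent 1 blocks this allocation alone. By Proposition \ref{pro-relaxed}, the fuzzy core is therefore empty on a dense subset of $V$.

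If agent 1 breaks ties in this way for every $\sigma$, the same argument gives an empty fuzzy core on all of $V$. That preference is lexicographic and has no utility function. Thus the existence of a utility representation cannot be dropped.
\end{example}

\subsection{A necessary and sufficient condition}

For almost rotund Borel utilities, the demand condition in (B2) cannot be weakened.

\begin{theorem}\label{thm-iff}
Let $u_1$ be monotone, quasi-concave, Borel measurable and almost rotund. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $u_1$ has generic demand.
\item Whenever $u_2,\dots,u_n$ satisfy (A1), each satisfies (B1) or (B2), and $u_n$ is kink-free, a competitive equilibrium exists for a residual set of endowments.
\item Whenever $u_2$ is continuous, monotone, quasi-concave and kink-free, the two-agent economy has a nonempty fuzzy core for a residual set of endowments.
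\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm-main} gives (i)$\Rightarrow$(ii). Since continuous utilities satisfy (B1), (ii) implies (iii).

Suppose that (i) fails at $p^*\in P^\circ$. Then there are $\bar m>0$ and a nonmeager set $A\subset(0,\bar m)$ of noncritical incomes with $D_1(p^*,m)=\emptyset$ for $m\in A$. Define
\[
u_2(y)=\exp\sum_{h=1}^\ell p^*_h\varphi(y_h)\quad(y\gg0),
\]
and let $u_2=0$ on the boundary of the orthant. This function is as required in (iii), and $\nu(y)=p^*$ for $y\ge\one$. Consider the endowments with
\begin{equation}\label{eq-bad}
p^*\cdot w_1\in A,\qquad w_{2,h}>1+\bar m/p^*_h\ \text{ for all }h.
\end{equation}
In the coordinates $(p^*\cdot w_1,\ w_1/(p^*\cdot w_1),\ w_2)$, they form the product of $A$ with a nonempty open set. This product is nonmeager by the Kuratowski--Ulam theorem.

Let $w$ satisfy \eqref{eq-bad}, and suppose that $x\in C_f(w)$. Agent 2 does not block $x$, so $u_2(x_2)\ge u_2(w_2)$. Since $\varphi(t)\le t-1$, with equality for $t\ge1$, we get $p^*\cdot x_2\ge p^*\cdot w_2$. Feasibility gives $x_2-w_2\le w_1$. Hence, for each $h$,
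\[
p^*_h(w_{2,h}-x_{2,h})\le\sum_{k\ne h}p^*_k(x_{2,k}-w_{2,k})\le p^*\cdot w_1<\bar m .
\]
Thus $x_2\ge\one$, and by Proposition \ref{pro-relaxed} the price $\nu(x_2)=p^*$ supports $x$. With $m=p^*\cdot w_1$, it follows that $x_1\in Q_1(p^*,m)$ and $u_1(x_1)\ge v_1(p^*,m)$. Lemma \ref{lem-noncrit} gives $x_1\in D_1(p^*,m)$, a contradiction. So (iii) fails.
\end{proof}

The last example shows that (B2) allows empty demand at every price, and that ``residual'' cannot be replaced by ``almost every'' in Theorem \ref{thm-main}.

\begin{example}\label{ex-holes}
Let $\ell=2$, and let $E\subset(0,\infty)$ be a Borel set. Define
\[
u_1(a,b)=\begin{cases}ab,& ab<1,\\ 1,& ab=1\text{ and }a\in E,\\ 1+a^2b,&\text{otherwise.}\end{cases}
\]
This function is monotone, Borel and almost rotund. It is quasi-concave because the points of the curve $ab=1$ are extreme points of $\{ab\ge1\}$.

Demand is nonempty if $m^2\le4p_1p_2$ or $m^2>\frac92p_1p_2$. If $4p_1p_2<m^2<\frac92p_1p_2$, the only candidate is the intersection of the budget line with $ab=1$ at
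\[
a=\frac{m+\sqrt{m^2-4p_1p_2}}{2p_1},
\]
and demand is empty exactly when $a\in E$. The map $m\mapsto a$ is a diffeomorphism onto $(\sqrt{p_2/p_1},\sqrt{2p_2/p_1})$. So the statements of Theorem \ref{thm-iff} hold if and only if $E$ is meager.

Now let $E$ be meager and of full Lebesgue measure, and take $u_2$ from the preceding proof for any $p^*$. Competitive equilibria exist for a residual set of endowments. However, the argument following \eqref{eq-bad} applies to a set $A$ of positive measure. So the fuzzy core is empty on a set of endowments of positive measure.
\end{example}

\section{Concluding remarks}\label{sec-4}

We have asked how much continuity a monotone, convex exchange economy with a kink-free agent needs at a generic endowment. For strictly quasi-concave utilities, upper semi-continuity at kinks is enough for a competitive equilibrium, and nothing is needed elsewhere. For almost rotund Borel utilities, the exact requirement is that the consumer's own problem be solvable, at each price, for generic incomes. In this class and in the generic sense, Theorem \ref{thm-iff} closes the gap between sufficiency and necessity noted by \citet{SLC}, and the answer is the same for the fuzzy core and for competitive equilibria.

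Our results do not contain the theorems of \citet{SLC} or \citet{PY}, which apply at a given endowment and allow infinitely many goods. Two questions remain open. We do not know whether (A2) can be replaced in Theorem \ref{thm-main} by a condition that merely keeps prices positive. We also do not know whether equilibria exist at almost every endowment when all agents satisfy (B1). This holds for definable utilities by Corollary \ref{cor-def}, and it fails under (B2) by Example \ref{ex-holes}.

\end{document}
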